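\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath, amsfonts, amssymb, amsthm}

\newcommand{\eps}{\varepsilon}
\newcommand{\ls}{\leqslant}
\newcommand{\gs}{\geqslant}
\DeclareMathOperator{\dist}{dist}

\newtheorem{state}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{dfn}{Definition}

\begin{document}

\title{On the stability of cluster structures\\ in finite-dimensional normed spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We consider a compactly supported probability measure on a normed space of dimension $d\gs2$. Suppose that the pairs of points at a distance in $(r,3r]$ have measure at most $\alpha$, and that the $(k+1)$-tuples with all distances greater than $r$ have measure at most $\beta$, where $k\gs2$. Pushnyakov proved that, for small $\alpha$ and $\beta$, most of the measure lies in $k$ clusters of diameter $2r$ separated by $r$. For every norm we determine, up to factors depending only on $d$, how much measure is lost in the worst case as one approaches the ideal diameter $r$ and the ideal separation $3r$.

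For diameter $(1+\eps)r$ and separation $(3-\eps)r$, where $0<\eps\ls1/10$, the loss has order $\min\{1,\sqrt{k\alpha\eps/v(\eps)}+\beta^{1/k}\}$. Here $v(\eps)$ is the relative volume of the smallest cap of width $\eps$ of the unit ball. The ideal values themselves can be guaranteed, with small loss, under a Frostman condition with exponent greater than $d-1$, but not with exponent $d-1$. For $\beta=0$, fixed $k$ and a fixed sufficiently large bound on the density, the worst-case loss has order $\alpha^{2/(d+3)}$ for the Euclidean norm and $\alpha^{1/(d+1)}$ for each fixed polyhedral norm. These two cases are the extreme ones.

\textit{Keywords}: clustering, distance distribution, normed space, cap of a convex body, Macbeath region, Tur\'an's theorem.
\end{abstract}

\section{Introduction}

When data split into a few tight groups that are far from one another, distances of intermediate length are rare. Pushnyakov \cite{push1} proved a converse for compact metric spaces with a measure. If few distances lie in $(r,3r]$, and few $(k+1)$-tuples have all their distances greater than $r$, then nearly all of the measure is carried by $k$ sets of diameter at most $2r$ at mutual distance at least $r$. In \cite{push2} he gave an example that limits the rate of convergence, and improved the rate under an additional hypothesis.

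This conclusion is weaker than the picture suggested by the hypotheses. In that picture the clusters have diameter $r$ and are $3r$ apart, whereas the clusters of \cite{push1,push2} may be closer to each other than their own diameter. In a general metric space the ideal picture cannot be recovered (Proposition~\ref{st:metric}). Data, however, are often given as vectors of a fixed dimension. We therefore ask how closely the ideal picture can be approached in a finite-dimensional normed space, and how much measure this costs.

We answer the question for every norm, up to factors depending only on the dimension $d\gs2$. The diameter $(1+\eps)r$ and the separation $(3-\eps)r$ are available for every small $\eps>0$, and the worst-case cost is governed by the volume of the \textit{smallest cap} of width $\eps$ of the unit ball (Theorem~\ref{th:sharp}). One may take $\eps=0$ if balls of radius $t$ have measure $O(t^s)$ for some $s\in(d-1,d]$, while $s=d-1$ does not suffice. If the constant in this condition is large enough in terms of $d$, we again find the order of the worst-case cost (Theorem~\ref{th:ideal}). In both results the Euclidean norm gives the best rate and polyhedral norms give the worst.

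The closest earlier results in Euclidean space known to us concern the diameter of clusters and not their separation. A bound for a single cluster of diameter $\sqrt2\,r$ is given in \cite{push3}. Alon, Dar, Parnas and Ron \cite{adpr} study testing for clusters of diameter $(1+\eps)r$. The exponent $(d-1)/4$, which appears below in the Euclidean case, occurs in their lower bound on the sample size. Our other Euclidean exponent, $2/(d+3)$, is the reciprocal of the tail exponent of the distance between two random points of a ball; see \cite{mayer}.

The proof starts from a coarse greedy structure and trims it. The amount trimmed is bounded by Tur\'an's theorem, applied to random samples in the manner of Katona \cite{katona}. The main step is to attach disjoint lenses to independent pairs of points that are too close, and to place all these lenses in a thin shell. The lenses are Macbeath regions, and their comparison with caps is classical \cite{macbeath,elr,barany}. The matching examples consist of thin parallel layers that face each other in the direction of the smallest cap.

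\section{Statement of the problem}

Let $E$ be a real normed space of dimension $d\gs2$ with closed unit ball $K$, and put $B(x,t)=x+tK$. We write $|S|$ for Lebesgue measure normalized by $|K|=1$. Let $\mu$ be a Borel probability measure on $E$ with compact support, and let $k\gs2$. By scaling we take $r=1$. The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line.

As in \cite{push1}, a pair of points is called an \textit{edge}. An edge is \textit{medium} if its length lies in $(1,3]$. An \textit{anticlique} is a tuple of points whose pairwise distances all exceed $1$. The hypotheses of \cite{push1} are
\begin{equation}
\mu^2\{(x,y)\colon 1<\|x-y\|\ls3\}\ls\alpha,
\label{eq:med}
\end{equation}
\begin{equation}
\mu^{k+1}\{(x_1,\dots,x_{k+1})\colon \|x_i-x_j\|>1 \text{ for all } i\ne j\}\ls\beta.
\label{eq:anti}
\end{equation}
Throughout, $0<\alpha\ls1$ and $0\ls\beta\ls1$.

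\begin{dfn}
An $(a,b)$-structure of order $k$ is a family of Borel sets $X_1,\dots,X_k$, possibly empty, of diameter at most $a$ and at pairwise distance at least $b$. The loss $\Delta_{a,b}(\mu)$ is the infimum of $1-\sum_i\mu(X_i)$ over all such families.
\end{dfn}

In this notation, the theorem of \cite{push1} says that in any compact metric space conditions (\ref{eq:med}) and (\ref{eq:anti}) imply
$$
\Delta_{2,1}(\mu)\ls(2k+1)\sqrt\alpha+(k(e+1)+1)\beta^{\frac1{k+1}}.
$$
A set with no medium edges and no anticliques of order $k+1$ splits into a $(1,3)$-structure of order $k$. We call $(1,3)$-structures \textit{ideal}. Our aim is to estimate $\Delta_{1+\eps,3-\eps}$ and $\Delta_{1,3}$, and the answer involves the following function.

\begin{dfn}
A cap of width $\eps\in(0,1]$ is a set $\{x\in K\colon f(x)\gs1-\eps\}$, where $f$ is a linear functional of norm one. The least volume of a cap of width $\eps$ is denoted by $v(\eps)$.
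\end{dfn}

We shall prove that (\ref{eq:med}) and (\ref{eq:anti}) imply
\begin{equation}
\Delta_{1+\eps,3-\eps}(\mu)\ls C\sqrt{\frac{k\alpha\eps}{v(\eps)}}+(2\beta)^{1/k},
\label{eq:main}
\end{equation}
and that for $\eps\ls1/10$ neither term can be improved by more than a constant factor, unless it exceeds the trivial bound $1$. Some assumption on the ambient space is needed as soon as the separation exceeds $2$.

\begin{state}
For every $b\in(2,3]$ and $\alpha>0$ there is a finite metric space whose uniform measure satisfies (\ref{eq:med}), satisfies (\ref{eq:anti}) with $\beta=0$, and has $\Delta_{2,b}\gs1/2$.
\label{st:metric}
\end{state}
\begin{proof}
Fix $s\in(2,b)$ and take points $x_1,\dots,x_n,y_1,\dots,y_n$. Put $\rho(x_i,y_i)=s$, and for $i\ne j$ put $\rho(x_i,x_j)=\rho(y_i,y_j)=1$ and $\rho(x_i,y_j)=s+1$. This is a metric. It has no anticliques of order $3$, and its medium edges have measure $1/(2n)$. No $(2,b)$-structure covers both $x_i$ and $y_i$.
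\end{proof}

\section{Caps, lenses and shells}

We use two standard facts; see \cite{schneider}. The first is the Brunn--Minkowski inequality $|S+T|^{1/d}\gs|S|^{1/d}+|T|^{1/d}$ for nonempty compact convex sets. The second is John's theorem: $E$ carries a Euclidean norm whose unit ball $\mathbb B$ satisfies $\mathbb B\subset K\subset\sqrt d\,\mathbb B$.

Given a functional $f$ of norm one, we normalize area on the hyperplanes $\{f=t\}$ so that the volume of a set is the integral over $t$ of the areas of its sections. Let $s_f(t)$ be the area of $K\cap\{f=t\}$. This function is even, and by the Brunn--Minkowski inequality it does not increase on $[0,1]$. In particular $s_f(0)\gs1/2$.

\begin{state}
The function $v$ has the following properties.
\begin{enumerate}
\item $v(1)=1/2$, and $\lambda^dv(\eps)\ls v(\lambda\eps)\ls\lambda v(\eps)$ for $0<\lambda\ls1$. In particular, $v$ is continuous and $v(\eps)/\eps$ is nondecreasing.
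\item $\frac12\eps^d\ls v(\eps)\ls C\eps^{(d+1)/2}$.
\item If $K$ is a polytope, then $v(\eps)\asymp\eps^d$. If $E=\ell_p^d$ with $1\ls p<\infty$, then $v(\eps)\asymp\eps^{1+(d-1)/q}$, where $q=\min\{p,2\}$. In this item the implied constants depend on $E$.
\end{enumerate}
\label{st:caps}
\end{state}
\begin{proof}
1. A cap of width $1$ is half of $K$. Let $\|u\|=f(u)=1$. The homothety with centre $u$ and ratio $\lambda$ maps the cap of width $\eps$ defined by $f$ into the cap of width $\lambda\eps$. This gives the left inequality. The right one holds because $s_f$ does not increase on $[0,1]$.

2. The lower bound follows from item 1. For the upper bound, let $u$ be a point of $K$ of largest Euclidean length $R\in[1,\sqrt d]$. The functional $\langle\cdot,u\rangle/R^2$ has norm one. Its cap of width $\eps$ lies in a cap of height $R\eps$ of the ball $R\mathbb B$, which has volume at most $C\eps^{(d+1)/2}$.

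3. If $f$ exposes a vertex of a polytope, its sufficiently small caps are homothetic to each other. Hence $v(\eps)=O(\eps^d)$, and item 2 gives the reverse bound.

Now let $E=\ell_p^d$. For $p\gs2$ the upper bound is in item 2. For $p<2$ it holds because $\sum_{i\gs2}|x_i|^p\ls p\eps$ on the cap $x_1\gs1-\eps$. For the lower bound we use the smoothness inequality
$$
\|u+w\|+\|u-w\|\ls2+C_p\|w\|^q,\qquad \|u\|=1
$$
(see \cite[Section~1.e]{lt}; for $p=1$ it is trivial). If $\|f\|=\|u\|=f(u)=1$ and $f(w)=0$, then $\|u-w\|\gs1$, so $\|u+w\|\ls1+C_p\|w\|^q$. Therefore the cap of width $\eps$ contains all points $(1-t)(u+w)$ with $\eps/2\ls t\ls\eps$, $f(w)=0$ and $C_p\|w\|^q\ls\eps/2$. For $\eps\ls1/2$ these points fill a volume of at least
$$
\frac\eps2\cdot2^{1-d}\Bigl(\frac{\eps}{2C_p}\Bigr)^{(d-1)/q}s_f(0),
$$
as required. Larger $\eps$ are covered by monotonicity.
\end{proof}

For $p\in K$ we call $L(p)=K\cap(2p-K)=K\cap(2p+K)$ the \textit{lens} with centre $p$. The next comparison is classical \cite{macbeath,elr,barany}, and we include a proof for completeness.

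\begin{state}
If $0<\eps\ls1$ and $\|p\|\ls1-\eps$, then $|L(p)|\gs2^{-d}v(\eps)$.
\label{st:lens}
\end{state}
\begin{proof}
For $x,y\in K$ and $\lambda\in[0,1]$ we have $L((1-\lambda)x+\lambda y)\supset(1-\lambda)L(x)+\lambda L(y)$. Hence $|L(x)|^{1/d}$ is concave on $K$, and the set $G=\{x\in K\colon|L(x)|>|L(p)|\}$ is convex. Since $p\notin G$, there is a functional $f$ of norm one with $f\ls f(p)$ on $G$. The convex set $D=\{x\in K\colon f(x)>f(p)\}$ misses $G$, and $|D|\gs v(\eps)$ because $f(p)\ls1-\eps$.

By Fubini's theorem,
$$
\int_E|D\cap(2x-D)|\,dx=2^{-d}|D|^2 .
$$
The integrand vanishes outside $D$. On $D$ it is at most $|L(x)|\ls|L(p)|$. Thus $|L(p)|\gs2^{-d}|D|$.
\end{proof}

\begin{state}
Let $S$ be a nonempty subset of a ball of radius $1$, and let $t\gs3/2$ and $h>0$. Then
$$
|\{x\colon t-h\ls\dist(x,S)\ls t\}|\ls3d(t+1)^dh .
$$
\label{st:shell}
\end{state}
\begin{proof}
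We may assume that $S\subset K$. The set $U=\{x\colon\dist(x,S)\ls t\}$ has volume at most $(t+1)^d$, so we may also assume that $\lambda=1-3h>0$. For $y\in S$ we have $\|\lambda x-y\|\ls\lambda\|x-y\|+1-\lambda$. Hence for $x\in U$
$$
\dist(\lambda x,S)\ls t-3h(t-1)<t-h .
$$
Thus $\lambda U$ is a subset of $U$ that misses the shell. The volume of the shell is therefore at most $(1-\lambda^d)|U|\ls3dh|U|$.
\end{proof}

\section{A greedy cluster structure}

We first construct a coarse structure by repeatedly choosing a centre and removing a ball around it. This is a standard device (compare \cite{adpr}), and it uses only the triangle inequality. We use it in place of the theorem of \cite{push1} because we need the right dependence on $k$ and $\beta$.

\begin{state}
Suppose that (\ref{eq:med}) and (\ref{eq:anti}) hold. Then there are at most $k$ points $z_i$, at pairwise distances greater than $3$, and Borel sets $Y_i\subset B(z_i,1)$ such that points of different $Y_i$ are more than $2$ apart and
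$$
\sum_i\mu(Y_i)\gs1-2\sqrt{k\alpha}-(2\beta)^{1/k}.
$$
\label{st:greedy}
\end{state}
\begin{proof}
We may assume that $\sqrt{k\alpha}<1/2$, since otherwise the empty family will do. Put
$$
G=\bigl\{z\colon\mu(B(z,3)\setminus B(z,1))\ls\sqrt{\alpha/k}\bigr\}.
$$
By (\ref{eq:med}) and Markov's inequality, $\mu(E\setminus G)\ls\sqrt{k\alpha}<1/2$. Call a tuple \textit{admissible} if its points lie in $G$ and are pairwise more than $3$ apart.

We claim that some admissible tuple $(z_1,\dots,z_n)$ with $1\ls n\ls k$ satisfies
$$
\mu\Bigl(G\setminus\bigcup_{i=1}^nB(z_i,3)\Bigr)\ls(2\beta)^{1/k}.
$$
Otherwise every admissible tuple of length between $1$ and $k$ has a set of admissible extensions of measure greater than $(2\beta)^{1/k}$. By Fubini's theorem the admissible $(k+1)$-tuples then have measure greater than $2\beta\mu(G)\gs\beta$. They are anticliques, so this contradicts (\ref{eq:anti}).

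For such a tuple put $Y_i=B(z_i,1)\setminus\bigcup_{j<i}B(z_j,3)$. Points of different $Y_i$ are more than $2$ apart. A point of $\bigcup_iB(z_i,3)$ that lies in no $Y_i$ belongs to one of the sets $B(z_i,3)\setminus B(z_i,1)$. These sets have total measure at most $k\sqrt{\alpha/k}$. Adding the three losses gives the bound.
\end{proof}

\section{An upper bound for the number of independent edges}

Fix $z_i$ and $Y_i$ as in Proposition~\ref{st:greedy}, put $Y=\bigcup_iY_i$, and fix $\eps\in(0,1]$.

\begin{dfn}
An edge $(x,y)\in Y^2$ is bad if $1+\eps<\|x-y\|<3-\eps$. Two edges are independent if no medium edge joins an endpoint of one to an endpoint of the other.
\end{dfn}

Bad edges are medium, so a bad edge is not independent of itself. We bound the size of a family of pairwise independent bad edges, starting with those that join two different clusters.

\begin{state}
For $i\ne j$, a family of pairwise independent bad edges between $Y_i$ and $Y_j$ has at most $3d\,10^d\eps/v(\eps)$ members.
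\label{st:between}
\end{state}
\begin{proof}
Write the edges as $(x_a,y_a)$, $1\ls a\ls n$, with $x_a\in Y_i$ and $y_a\in Y_j$. All distances between $Y_i$ and $Y_j$ exceed $2$, so
$$
2<\|x_a-y_a\|<3-\eps,\qquad \|x_a-y_b\|>3\quad(a\ne b).
$$
Let $e_a=(x_a-y_a)/\|x_a-y_a\|$ and
$$
L_a=B\bigl(y_a+e_a,\tfrac12\bigr)\cap B\bigl(y_a+(2-\eps)e_a,\tfrac12\bigr).
$$
This set is a translate of $\frac12L((1-\eps)e_a)$. By Proposition~\ref{st:lens}, $|L_a|\gs4^{-d}v(\eps)$.

Let $z\in L_a$. The first ball gives $\|z-y_a\|\ls3/2$, and the second gives $\|z-y_a\|\gs3/2-\eps$. The centre of the second ball is within distance $1$ of $x_a$, so $\|z-x_a\|\ls3/2$. Consequently $\|z-y_b\|>3/2$ for every $b\ne a$.

It follows that the sets $L_a$ are pairwise disjoint, and that they all lie in the shell
$$
\{z\colon 3/2-\eps\ls\dist(z,S)\ls3/2\},\qquad S=\{y_1,\dots,y_n\}\subset B(z_j,1).
$$
Proposition~\ref{st:shell} now gives $n\,4^{-d}v(\eps)\ls3d(5/2)^d\eps$.
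\end{proof}

Inside one cluster a bound of the same order is enough for our purposes.

\begin{state}
A family of pairwise independent bad edges inside $Y_i$ has at most $\frac14d\,32^d\eps/v(\eps)$ members.
\label{st:inside}
\end{state}
\begin{proof}
Write the edges as $(x_a,y_a)$ and put $u_a=x_a-y_a$. Distances in $Y_i$ are at most $2$, so those that are not medium are at most $1$. Hence
\begin{equation}
\|u_a\|>1+\eps,\qquad\|u_a+u_b\|\ls\|x_a-y_b\|+\|x_b-y_a\|\ls2\quad(a\ne b).
\label{eq:sum}
\end{equation}
Put $\eta=\eps/8$, $p_a=(1-\eta)u_a/\|u_a\|$ and $L_a=\frac12(p_a+L(p_a))\subset L(p_a)$. By Propositions~\ref{st:lens} and~\ref{st:caps},
$$
|L_a|\gs4^{-d}v(\eta)\gs32^{-d}v(\eps).
$$
If $z\in L(p_a)$, then $z$ and $2p_a-z$ lie in $K$, so $1-2\eta\ls\|z\|\ls1$. Thus all the $L_a$ lie in a shell of volume at most $2d\eta=d\eps/4$. It remains to show that they are disjoint.

Suppose that $z\in L_a\cap L_b$ with $a\ne b$, and choose $f$ of norm one with $f(z)=\|z\|$. Since $2z-p_a\in K$, we have $f(p_a)\gs2f(z)-1\gs1-4\eta=1-\eps/2$. Therefore
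$$
f(u_a)>(1+\eps)(1-\eps/2)\gs1 .
$$
In the same way $f(u_b)>1$, which contradicts (\ref{eq:sum}).
\end{proof}

If a bad edge joins $Y_i$ to $Y_j$, then $\|z_i-z_j\|<5$. For fixed $i$, the balls $B(z_j,3/2)$ with such $j$ are disjoint and lie in $B(z_i,13/2)$, so there are at most $5^d$ of them. Hence at most $5^dk/2$ pairs of clusters are joined by bad edges. By Propositions~\ref{st:between} and~\ref{st:inside}, every family of pairwise independent bad edges has at most
\begin{equation}
N=2d\,50^d\,\frac{k\eps}{v(\eps)}
\label{eq:N}
\end{equation}
members.

\section{An estimate for the measure of the cluster structure}

The bad edges have small measure in $Y^2$, but we must destroy them by deleting a small set of points. The bound (\ref{eq:N}) makes this possible.

\begin{state}
There is a Borel set $Z$ with $\mu(Z)\ls2\sqrt{N\alpha}$ that contains an endpoint of every bad edge.
\label{st:cover}
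\end{state}
\begin{proof}
We first build a measure analogue of a maximal matching. The set of bad edges is open in $Y^2$ and misses the diagonal. It is therefore a countable union of products $U_l\times V_l$, $l\gs1$, where $U_l$ and $V_l$ are disjoint Borel sets.

Put $\mu_0=\mu$. Given $\mu_{l-1}$, let $w_l=\min\{\mu_{l-1}(U_l),\mu_{l-1}(V_l)\}$. If $w_l=0$, put $\pi_l=0$. Otherwise let $\pi_l$ be $w_l$ times the product of the normalized restrictions of $\mu_{l-1}$ to $U_l$ and to $V_l$. Let $\mu_l$ be $\mu_{l-1}$ minus the two marginals of $\pi_l$. Then $\mu_l$ is a nonnegative measure, and it vanishes on at least one of $U_l$ and $V_l$. Call that set $Z_l$.

The set $Z=\bigcup_lZ_l$ contains an endpoint of every bad edge. The measure $\pi=\sum_l\pi_l$ is carried by bad edges. Let $w$ be its total mass and $\nu$ the sum of its two marginals. Then $0\ls\mu-\nu\ls\mu_l$ for every $l$. Hence $\mu-\nu$ vanishes on $Z$, and
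$$
\mu(Z)=\nu(Z)\ls2w .
$$

It remains to bound $w$, and we may assume that $w>0$. Let $\theta$ be the measure, with respect to $(\pi/w)^2$, of the pairs of edges that are not independent. Draw $n$ edges at random according to $(\pi/w)^n$, and join two indices if the corresponding edges are not independent. By (\ref{eq:N}), this graph almost surely has independence number at most $N$. By Tur\'an's theorem it has at least $n^2/(2N)-n/2$ edges. Taking expectations and letting $n\to\infty$ gives $\theta\gs1/N$.

Two edges that are not independent have a medium edge among the four pairs formed by one endpoint of each. Summing over these four possibilities and using $\nu\ls\mu$, we obtain
$$
\frac{w^2}N\ls\theta w^2\ls\nu^2\{(x,y)\colon1<\|x-y\|\ls3\}\ls\alpha .
$$
\end{proof}

Put $X_i=Y_i\setminus Z$. A distance within $X_i$ is at most $2$ and is not the length of a bad edge, so it is at most $1+\eps$. A distance between different $X_i$ exceeds $2$ and is not the length of a bad edge, so it is at least $3-\eps$. The sets $X_i$ miss a measure of at most
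$$
2\sqrt{k\alpha}+(2\beta)^{1/k}+2\sqrt{N\alpha}.
$$
Since $\eps/v(\eps)\gs2$, the first term can be absorbed in the last. We have proved the following theorem.

\begin{thm}
Let $\mu$ be a compactly supported Borel probability measure on a normed space of dimension $d\gs2$ that satisfies (\ref{eq:med}) and (\ref{eq:anti}). Then (\ref{eq:main}) holds for every $\eps\in(0,1]$, with $C$ depending only on $d$.
\label{th:upper}
\end{thm}

\section{Sharpness of the estimate}

The examples of this section will be used again in the next one. For this reason we record when they satisfy the Frostman condition
\begin{equation}
\mu(B(x,t))\ls A\,t^{\,d-1+\sigma}\qquad\text{for all }x\in E,\ t>0,
\label{eq:frost}
\end{equation}
where $A\gs1$ and $0\ls\sigma\ls1$. Only $t\ls1$ needs to be checked. For $\sigma=1$, condition (\ref{eq:frost}) says that $\mu$ has a density bounded by $A$.

\begin{state}
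Let $0<\eps\ls1/10$, $m=\lfloor k/2\rfloor$ and $0<w\ls1/(2m)$. There is a compactly supported probability measure $\mu$ on $E$ with the following properties.
\begin{enumerate}
\item Its support contains no anticlique of order $k+1$.
\item Its medium edges have measure at most $12^dkw^2v(\eps)/\eps$.
\item $\Delta_{2,3-\eps}(\mu)\gs mw$.
\item It satisfies (\ref{eq:frost}) whenever $A\gs2\cdot8^d$ and $w\ls4^{-d}A\eps^\sigma$.
\end{enumerate}
\label{st:layers}
\end{state}
\begin{proof}
Let the functional $f$ define a cap $D$ of width $\eps$ and volume $v(\eps)$. Choose $u$ with $\|u\|=f(u)=1$. Define two layers and a ball:
$$
P=\{y-tu\colon f(y)=0,\ \|y\|\ls\tfrac14,\ 0\ls t\ls\eps\},\qquad Q=P+(3-2\eps)u,\qquad R=B(-\tfrac12u,\tfrac18).
$$
Then $|P|=|Q|=4^{1-d}\eps s_f(0)\gs4^{-d}\eps$. On $R$, $P$ and $Q$ the functional $f$ takes values in
$$
[-\tfrac58,-\tfrac38],\qquad[-\eps,0],\qquad[3-3\eps,3-2\eps]
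$$
respectively. For $0\ls j<m$ put $P_j=P+10ju$ and $Q_j=Q+10ju$. Spread mass $w$ uniformly over each of these $2m$ layers, and spread the remaining mass $1-2mw$ uniformly over $R$.

1. The set $P\cup R$ and each of the other layers have diameter at most $1$. So the support is covered by $2m\ls k$ sets of diameter at most $1$.

2. The values of $f$ show that points of $R$ and $Q$ are at least $3-3\eps+3/8>3$ apart. They also show that layers with different indices, as well as $R$ and any layer with $j\gs1$, are more than $3$ apart. Hence every medium edge in the support joins some $P_j$ to $Q_j$.

Let $x\in P_j$ and $y\in Q_j$ with $\|y-x\|\ls3$. Since $f(y-x)\gs3(1-\eps)$, we have $y\in x+3D$. For fixed $x$, such points $y$ have mass at most
$$
w\,3^dv(\eps)/|Q|\ls12^dw\,v(\eps)/\eps .
$$
It remains to integrate over $x$, sum over $j$ and count both orders of the pair.

3. For $x\in P_j$, the points $x$ and $x+(3-2\eps)u$ are at a distance strictly between $2$ and $3-\eps$. No $(2,3-\eps)$-structure covers both. Translation by $(3-2\eps)u$ carries $\mu|_{P_j}$ to $\mu|_{Q_j}$, so a mass of at least $w$ is missed in each $P_j\cup Q_j$.

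4. Let $t\ls1$. A ball $B(x,t)$ meets at most one layer. Its sections parallel to $\ker f$ have area at most $t^{d-1}s_f(0)$, and $f$ varies by $2t$ on it. So its intersection with the layer has mass at most
$$
w\,4^{d-1}t^{d-1}\min\{1,2t/\eps\}\ls2\cdot4^{d-1}w\,\eps^{-\sigma}t^{d-1+\sigma}\ls\tfrac12At^{d-1+\sigma}.
$$
Its intersection with $R$ has mass at most $(8t)^d\ls\frac12At^{d-1+\sigma}$.
\end{proof}

The second example is a variant of \cite[Proposition~1]{push2}, where the loss is $\beta^{1/k}/(k+1)$.

\begin{state}
There is a compactly supported probability measure on $E$ that has no medium edges in its support, satisfies (\ref{eq:anti}), satisfies (\ref{eq:frost}) for all $A\gs2^d$ and $\sigma\in[0,1]$, and has $\Delta_{2,1}(\mu)\gs\frac14\beta^{1/k}$.
\label{st:dust}
\end{state}
\begin{proof}
Take $2k+1$ balls of radius $1/2$ with centres at least $10$ apart, and put $\tau=\frac12\beta^{1/k}$. Spread mass $1-\tau$ uniformly over the first ball and mass $\tau/(2k)$ over each of the others. The density is at most $2^d$, and there are no medium edges. An anticlique has at most one point in the first ball, so anticliques of order $k+1$ have measure at most $(k+1)\tau^k\ls\beta$. Any $k$ sets of diameter at most $2$ miss at least $k$ of the last $2k$ balls, and hence miss a mass of at least $\tau/2$.
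\end{proof}

\begin{thm}
Let $E$ be a normed space of dimension $d\gs2$, and let $k\gs2$, $0<\alpha\ls1$, $0\ls\beta\ls1$ and $0<\eps\ls1/10$. Put
$$
\Lambda=\min\Bigl\{1,\ \sqrt{\frac{k\alpha\eps}{v(\eps)}}+\beta^{1/k}\Bigr\}.
$$
Then
$$
c\Lambda\ls\sup_\mu\Delta_{2,3-\eps}(\mu)\ls\sup_\mu\Delta_{1+\eps,3-\eps}(\mu)\ls C\Lambda,
$$
where $\mu$ ranges over the compactly supported probability measures on $E$ that satisfy (\ref{eq:med}) and (\ref{eq:anti}), and $c$, $C$ depend only on $d$.
\label{th:sharp}
\end{thm}
\begin{proof}
The middle inequality is immediate, and the right one follows from Theorem~\ref{th:upper}. For the left one, apply Proposition~\ref{st:layers} with
$$
w=\min\Bigl\{\frac1{2m},\ \sqrt{\frac{\alpha\eps}{12^dk\,v(\eps)}}\Bigr\}.
$$
The resulting measure satisfies (\ref{eq:med}) and (\ref{eq:anti}). Since $m\gs k/3$, its loss is at least $c\min\{1,\sqrt{k\alpha\eps/v(\eps)}\}$. Proposition~\ref{st:dust} gives a loss of at least $\frac14\beta^{1/k}$. The larger of the two is at least $c\Lambda$.
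\end{proof}

Thus it is the separation that determines the worst-case loss. Once the separation $3-\eps$ is required, reducing the diameter from $2$ to $1+\eps$ costs only a constant factor.

\section{Extension to ideal cluster structures}

By Proposition~\ref{st:caps}, $\eps/v(\eps)\to\infty$ as $\eps\to0$. So for no norm do (\ref{eq:med}) and (\ref{eq:anti}) alone guarantee an ideal structure of nearly full measure. Under condition (\ref{eq:frost}), however, the structure of Theorem~\ref{th:upper} can be made ideal by removing thin shells.

\begin{state}
If $\mu$ satisfies (\ref{eq:med}), (\ref{eq:anti}) and (\ref{eq:frost}), then for every $\eps\in(0,1]$
$$
\Delta_{1,3}(\mu)\ls C\sqrt{\frac{k\alpha\eps}{v(\eps)}}+(2\beta)^{1/k}+CkA\eps^\sigma .
$$
\label{st:shave}
\end{state}
\begin{proof}
Let $X_i\subset B(z_i,1)$ be the nonempty sets constructed in the proof of Theorem~\ref{th:upper}. Let $H_i$ be the closed convex hull of $X_i$, which has diameter at most $1+\eps$. Let $H_i'\subset H_i$ be its image under a homothety with ratio $1/(1+\eps)$ and centre in $H_i$. Put
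$$
T_i=\{x\colon3-\eps\ls\dist(x,X_i)\ls3\},\qquad X_i'=(X_i\cap H_i')\setminus\bigcup_{j\ne i}T_j .
$$
Each $X_i'$ has diameter at most $1$, and points of different $X_i'$ are more than $3$ apart. It suffices to cover each of $T_i$ and $H_i\setminus H_i'$ by $C\eps^{1-d}$ balls of radius $2\eps$. Indeed, (\ref{eq:frost}) then shows that each of these sets has measure at most $CA\eps^\sigma$.

Take a maximal subset of $T_i$ with pairwise distances greater than $\eps$. The balls of radius $\eps$ about its points cover $T_i$. The balls of radius $\eps/2$ about its points are disjoint and lie in the shell $3-3\eps/2\ls\dist(x,X_i)\ls3+\eps/2$. By Proposition~\ref{st:shell} this shell has volume at most $C\eps$, so there are at most $C\eps^{1-d}$ points.

Next, every point of $H_i$ is within distance $\eps$ of its image under the homothety. Hence every point of $H_i\setminus H_i'$ is within distance $\eps$ of the boundary $\partial H_i'$, taken in $E$. Consider the Euclidean norm given by John's theorem, which dominates $\|\cdot\|$, and the Euclidean sphere of radius $2\sqrt d$ about $z_i$, which surrounds $H_i'$. The nearest-point projection onto $H_i'$ does not increase Euclidean distances. It maps this sphere onto $\partial H_i'$, because every boundary point has an outer normal ray. The sphere has an $\eps$-net of at most $C\eps^{1-d}$ points, and therefore so does $\partial H_i'$. The balls of radius $2\eps$ about the points of this net cover $H_i\setminus H_i'$.
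\end{proof}

Let $\sigma>0$. By Proposition~\ref{st:caps}, the function $\eps^{2\sigma-1}v(\eps)$ is continuous and strictly increasing, and it maps $(0,1]$ onto $(0,1/2]$. Hence there is a unique $\eps_*\in(0,1]$ with
\begin{equation}
\eps_*^{2\sigma-1}v(\eps_*)=\frac{\alpha}{kA^2}.
\label{eq:balance}
\end{equation}

\begin{thm}
Let $E$ be a normed space of dimension $d\gs2$, and let $k\gs2$, $0<\alpha\ls1$, $0\ls\beta\ls1$ and $A\gs2\cdot8^d$. Let $\Delta^*$ be the supremum of $\Delta_{1,3}(\mu)$ over the compactly supported probability measures on $E$ that satisfy (\ref{eq:med}), (\ref{eq:anti}) and (\ref{eq:frost}).
\begin{enumerate}
\item If $0<\sigma\ls1$, then
$$
c\min\{1,\ kA\eps_*^\sigma+\beta^{1/k}\}\ls\Delta^*\ls C\min\{1,\ kA\eps_*^\sigma+\beta^{1/k}\},
$$
where $\eps_*$ is given by (\ref{eq:balance}) and $c$, $C$ depend only on $d$. The upper bound holds for all $A\gs1$.
\item If $\sigma=0$, then $\Delta^*\gs1/2$, however small $\alpha$ and $\beta$ are.
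\end{enumerate}
\label{th:ideal}
\end{thm}
\begin{proof}
1. By (\ref{eq:balance}), $\sqrt{k\alpha\eps_*/v(\eps_*)}=kA\eps_*^\sigma$. So the upper bound is Proposition~\ref{st:shave} with $\eps=\eps_*$.

For the lower bound, apply Proposition~\ref{st:layers} with $\eps=\eps_*/10$ and $w=\min\{1/(2m),\,4^{-d}A\eps^\sigma\}$. The resulting measure satisfies (\ref{eq:anti}) and (\ref{eq:frost}). Its medium edges have measure at most
$$
kA^2\eps^{2\sigma-1}v(\eps)\ls kA^2\eps_*^{2\sigma-1}v(\eps_*)=\alpha .
$$
An ideal structure is also a $(2,3-\eps)$-structure, so
$$
\Delta^*\gs mw\gs\min\Bigl\{\frac12,\ \frac{kA\eps_*^\sigma}{30\cdot4^d}\Bigr\}.
$$
Proposition~\ref{st:dust} gives $\Delta^*\gs\frac14\beta^{1/k}$, and the two estimates together prove the claim.

2. Apply Proposition~\ref{st:layers} with $w=1/(2m)\ls4^{-d}A$. The measure satisfies (\ref{eq:anti}), satisfies (\ref{eq:frost}) with $\sigma=0$, and has loss at least $1/2$. Its medium edges have measure at most $Cv(\eps)/\eps\ls C\eps^{(d-1)/2}$, which is less than $\alpha$ for small $\eps$.
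\end{proof}

Proposition~\ref{st:caps} makes both theorems explicit. Suppose that $v(\eps)\asymp\eps^{1+(d-1)/q}$, and fix $E$, $k$, $\sigma\in(0,1]$ and $A\gs2\cdot8^d$. Then Theorem~\ref{th:ideal} reads
$$
\Delta^*\asymp\alpha^{\frac{\sigma q}{2\sigma q+d-1}}+\beta^{1/k}.
$$
The table lists, up to constants depending on the norm, the factor $\sqrt{\eps/v(\eps)}$ of Theorem~\ref{th:sharp}. It also lists the exponent of $\alpha$ in Theorem~\ref{th:ideal} for measures of bounded density, that is, for $\sigma=1$.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
Norm & $\sqrt{\eps/v(\eps)}$ & Exponent of $\alpha$\\
\hline
$\ell_p^d$, $2\ls p<\infty$ & $\eps^{-(d-1)/4}$ & $2/(d+3)$\\
$\ell_p^d$, $1<p<2$ & $\eps^{-(d-1)/(2p)}$ & $p/(2p+d-1)$\\
polyhedral, including $\ell_1^d$ and $\ell_\infty^d$ & $\eps^{-(d-1)/2}$ & $1/(d+1)$
\end{tabular}
\end{center}
By item 2 of Proposition~\ref{st:caps}, the rates for every other $d$-dimensional norm lie between those of the first row and those of the last.

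\end{document}
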